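\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}

\title{A short proof of nonasymptotic concentration and testing bounds\\ for sparse Toeplitz covariance matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Bettache, Butucea and Sorba proved that a linear functional of a Gaussian sample covariance matrix is sub-exponential with explicit parameters. They used this to test white noise against sparse Toeplitz alternatives. We prove their concentration theorem, with the same constants, without computing the Laplace transform. An exponential tilt of the sample only changes its covariance matrix, so the derivative of the log-Laplace transform is a bias, which can be bounded in one line. We then derive their four testing theorems together, with the original thresholds and separation conditions. We also recover their bound for lag selection when its tuning parameter is at least $4$, and show that it can fail when this parameter is close to $1$.
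\end{abstract}

\section{Introduction}

A standard way to decide whether a stationary series is white noise is to add up some of its empirical autocovariances. Such a sum is a quadratic form in the data. Its matrix has trace zero, and under the alternative its variables are dependent. The analysis of the test therefore rests on a deviation bound for indefinite quadratic forms in correlated variables.

We observe independent vectors $X_1,\dots,X_n$ with law $\mathcal N_p(0,\Sigma)$, where $\Sigma$ is positive definite and $n\ge1$. In the applications $\Sigma=[\sigma_{|i-k|}]$ is Toeplitz, and only $s$ lags, all at most $S$, carry a non-zero correlation. This is the setting of Bettache, Butucea and Sorba \cite{BBS}. Their main theorem, from which they derive all their risk bounds, is the concentration inequality \cite[Theorem 2.2]{BBS}. Our references to \cite{BBS} are to the arXiv version.

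\bigskip

{\bf Contributions} We give a simpler proof of that theorem at full strength. The shortest proofs known to us reduce the quadratic form to independent chi-square variables or to a determinant, evaluate its Laplace transform exactly, and then prove an inequality for $-\log(1-x)-x$. Our proof needs none of these three steps. It uses only the fact that the sample covariance matrix is unbiased, applied under a tilted law, and elementary matrix inequalities. The complete argument, including the tail bound, is Section~\ref{sec:main}.

The rest of the paper treats the applications. We prove Theorems 3.1--3.4 of \cite{BBS} together, without their restriction $S<p/2$, and we correct the lag-selection bound in their Theorem 4.1.

\bigskip

{\bf Bibliography} The classical argument is that of Laurent and Massart \cite[Lemma 1]{LM} for non-negative forms. For indefinite forms, see Bechar \cite{Bechar} and Boucheron, Lugosi and Massart \cite[Example 2.12]{BLM}. The proof in \cite{BBS} is a version of it written with determinants. The same route is taken by Moshksar \cite{Moshksar}, who improves the constants, and in the Gaussian step of the recent proofs of the Hanson--Wright inequality by Ziemann \cite{Ziemann} and Sk\'orski \cite{Skorski}.

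Reading derivatives of a log-Laplace transform as moments of a tilted law is an old idea, familiar from the proof of Hoeffding's lemma in \cite[Lemma 2.2]{BLM}. It is also well known that a quadratic tilt of a Gaussian law is Gaussian. What we contribute is the short route from these facts to the theorem. The tests, the selector and their thresholds are due to \cite{BBS}, as is the plan of analysing them by norm estimates and union bounds.

\section{Linear functionals of the covariance matrix}

For a symmetric $p\times p$ matrix $A$, put $\varphi_A(\Sigma)=\Tr(A\Sigma)$, and let $\Sigma_n=\frac1n\sum_{k=1}^nX_kX_k^T$. We write $\|B\|_F^2=\Tr(BB^T)$, and $\|B\|_\infty$ for the largest modulus of an eigenvalue of $B$. The latter is at most the operator norm, with equality for symmetric $B$, so the theorem below also holds with the operator norm. The notation $B\preceq C$ means that $C-B$ is positive semidefinite.

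\begin{theorem}[{\cite[Theorem 2.2]{BBS}}]\label{thm:main}
Let $A\ne0$ be symmetric, let $0<K<1$, and set
\[
\nu^2=\frac{2\|A\Sigma\|_F^2}{n(1-K)},\qquad b=\frac{2\|A\Sigma\|_\infty}{nK}.
\]
Then $Z=\varphi_A(\Sigma_n-\Sigma)$ and $-Z$ are centered and sub-exponential with parameters $(\nu^2,b)$, that is,
\begin{equation}\label{eq:mgf}
\E[e^{tZ}]\le e^{\nu^2t^2/2}\qquad\text{for }|t|\le 1/b.
\end{equation}
Moreover, for every $u>0$,
\begin{equation}\label{eq:tail}
\PP[Z\ge t_u]\le e^{-u/4},\qquad
t_u=\max\left\{\sqrt u\,\frac{\|A\Sigma\|_F}{\sqrt{n(1-K)}},\ u\,\frac{\|A\Sigma\|_\infty}{nK}\right\}.
\end{equation}
\end{theorem}

The theorem holds for any positive definite $\Sigma$. We now specialize it to Toeplitz matrices, normalized by $\sigma_0=1$.

\begin{definition}
Let $1\le s\le S<p$ and $\sigma>0$. The class $\mathcal F=\mathcal F(s,S,\sigma)$ consists of the positive definite Toeplitz matrices with $\sigma_0=1$ whose support $\mathbf S=\{j\ge1:\sigma_j\ne0\}$ is an $s$-element subset of $\{1,\dots,S\}$, and which satisfy $|\sigma_j|\ge\sigma$ on $\mathbf S$. The subclass $\mathcal F_+$ is defined by $\sigma_j\ge\sigma$ on $\mathbf S$.
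\end{definition}

We assume that the class under consideration is not empty, so that $\sigma<1$. Let $J_j$ be the matrix with ones on the $j$th upper diagonal and zeros elsewhere, and put
\[
A_j=\frac{J_j+J_j^T}{2(p-j)},\qquad \hat\sigma_j=\varphi_{A_j}(\Sigma_n),\qquad
A_v=\sum_{j=1}^Sv_jA_j\quad\text{for }v\in\{-1,0,1\}^S.
\]
Thus $\varphi_{A_v}(\Sigma_n)=\sum_jv_j\hat\sigma_j$ has mean $\sum_jv_j\sigma_j$.

\begin{proposition}\label{prop:norm}
\begin{enumerate}
\item If $v$ has $w$ non-zero entries, then $\|A_v\|_\infty\le\frac{w}{p-S}$ and $\|A_v\|_F^2\le\frac{w}{2(p-S)}$.
\item If $\Sigma\in\mathcal F$, then $\|\Sigma\|_\infty\le s+1$, and $\|A_j\Sigma\|_F^2\le\frac{s+1}{p-S}$ for $1\le j\le S$.
\end{enumerate}
\end{proposition}

The first part is \cite[Proposition 2.3]{BBS} with signs allowed. The second part has $s+1$ where \cite{BBS} has $2s+1$. The bound $\|\Sigma\|_\infty\le s+1$ is a form of Hoffman's bound on the chromatic number; see \cite{Nikiforov} for a general matrix version.

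To state the thresholds, set $N=n(p-S)$ and, for $x\ge0$,
\[
\rho(x)=\sqrt{\frac{2x}N}+\frac{2x}N,\qquad r(x)=\max\left\{\sqrt{\frac{4x}N},\ \frac{8x}N\right\}.
\]
We have $\rho\le r$, because $1/\sqrt2+1/4<1$.

\begin{corollary}\label{cor}
For every symmetric $A\neq0$ and every $x\ge0$,
\begin{equation}\label{eq:LM}
\PP_\Sigma\left[\varphi_A(\Sigma_n-\Sigma)\ge2\|A\Sigma\|_F\sqrt{x/n}+2\|A\Sigma\|_\infty\,x/n\right]\le e^{-x}.
\end{equation}
In particular, if $v\in\{-1,0,1\}^S$ has $w\ge1$ non-zero entries, then for either sign
\begin{equation}\label{eq:v}
\PP_\Sigma\left[\pm\varphi_{A_v}(\Sigma_n-\Sigma)\ge\|\Sigma\|_\infty\,\rho(wx)\right]\le e^{-x}.
\end{equation}
\end{corollary}

Inequality \eqref{eq:LM} is the form of the tail bound found in \cite{LM,Bechar}.

\section{Non-parametric testing for stationary time series}

We test $\Sigma=I_p$ against $\Sigma\in\mathcal G$, where $\mathcal G$ is $\mathcal F_+$ or $\mathcal F$. The risk of a test $\Delta$ is
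\[
R(\Delta,\mathcal G)=\PP_{I_p}[\Delta=1]+\sup_{\Sigma\in\mathcal G}\PP_\Sigma[\Delta=0].
\]
The next two statements contain Theorems 3.1--3.4 of \cite{BBS}, written in terms of $r$. In the two-sided bounds the factor $4$ of \cite{BBS} becomes $3$.

\subsection{Moderately sparse covariance structure}

The sum tests are
\[
\Delta^{MS+}=I\Big(\sum_{j=1}^S\hat\sigma_j\ge t^{MS+}\Big),\qquad
\Delta^{MS}=I\Big(\sum_{j=1}^S|\hat\sigma_j|\ge t^{MS}\Big).
\]

\begin{theorem}\label{thm:MS}
\begin{enumerate}
\item Let $u>0$ and $t^{MS+}=r(uS/4)$. If $\sigma\ge\frac{2(s+1)}s\,t^{MS+}$, then
\[
R(\Delta^{MS+},\mathcal F_+)\le2e^{-u/4}.
\]
\item Let $u>1$ and $t^{MS}=S\,r(u\log S)$. If $\sigma\ge t^{MS}+r\big((u-1)(2s+1)\log S\big)$, then
\[
R(\Delta^{MS},\mathcal F)\le3S^{-(u-1)}.
\]
\end{enumerate}
\end{theorem}

\subsection{Highly sparse covariance structure}

Let $W$ range over the $M=\binom Ss$ subsets of $\{1,\dots,S\}$ of size $s$. The scan tests are
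\[
\Delta^{HS+}=I\Big(\max_W\sum_{j\in W}\hat\sigma_j\ge t^{HS+}\Big),\qquad
\Delta^{HS}=I\Big(\max_W\sum_{j\in W}|\hat\sigma_j|\ge t^{HS}\Big).
\]

\begin{theorem}\label{thm:HS}
Let $u>1$.
\begin{enumerate}
\item Let $t^{HS+}=r(us\log M)$. If $s\sigma\ge t^{HS+}+(2s+1)\,r(us/4)$, then
\[
R(\Delta^{HS+},\mathcal F_+)\le M^{-(u-1)}+e^{-u/4}.
\]
\item Let $t^{HS}=s\,r(u\log(sM))$. If $\sigma\ge t^{HS}+r\big((u-1)\log(s(2s+1)M)\big)$, then
\[
R(\Delta^{HS},\mathcal F)\le3(sM)^{-(u-1)}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
In the two-sided statements, the margin between $\sigma$ and the threshold can be smaller than the deviation supplied by \cite[Corollary 2.4]{BBS}. The single-lag argument of \cite{BBS} then does not give these conditions. We obtain them by using all the lags of the support, with their signs.
\end{remark}

\section{Lag-selection for stationary time series}

Let $s<S$ and $u>1$. The selector of \cite{BBS} estimates $\eta_j=I(\sigma_j\ne0)$ by $\hat\eta_j=I(|\hat\sigma_j|>\tau_n)$, where
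\[
\tau_n=\max\left\{\Big(\sqrt{\log s}+\sqrt{\log(S-s)}\Big)\sqrt{\frac{u(2s+1)}N},\ 2u\log(s(S-s))\frac{2s+1}N\right\}.
\]
Its Hamming risk is $R^{LS}=\sum_{j=1}^S\PP_\Sigma[\hat\eta_j\ne\eta_j]$.

\begin{theorem}\label{thm:LS}
If $\Sigma\in\mathcal F$ and $\sigma\ge2\tau_n$, then $R^{LS}\le2S\,(s(S-s))^{-u/4}$. For $u\ge4$ it follows that
\begin{equation}\label{eq:LS}
R^{LS}\le2s^{-(u-1)/4}+2(S-s)^{-(u-1)/4}.
\end{equation}
\end{theorem}

\begin{remark}
Theorem 4.1 of \cite{BBS} asserts \eqref{eq:LS} for all $u>1$. Some restriction on $u$ is necessary: Section~\ref{sec:counter} gives a counterexample with $u=1.001$. We do not claim that $4$ is the best cut-off.
\end{remark}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:main}

The variable $Z$ is centered because $\E[\Sigma_n]=\Sigma$. Changing $A$ to $-A$ changes $Z$ to $-Z$, so we may take $0\le t\le1/b$. Since $\Sigma^{1/2}A\Sigma^{1/2}$ is similar to $A\Sigma$, we have $\frac{2t}nA\preceq K\Sigma^{-1}$. Hence
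\[
\Gamma_t:=\Big(\Sigma^{-1}-\frac{2t}nA\Big)^{-1}
\qquad\text{satisfies}\qquad
0\prec\Gamma_t\preceq\frac{\Sigma}{1-K},\qquad
\Gamma_t-\Sigma=\frac{2t}n\,\Sigma A\Gamma_t .
\]

The density of the sample, multiplied by $e^{tZ}$, is proportional to $\prod_k\exp(-\frac12x_k^T\Gamma_t^{-1}x_k)$. So $\psi(t)=\log\E[e^{tZ}]$ is finite, hence smooth, on a neighbourhood of $[0,1/b]$, and the tilted law is that of a sample from $\mathcal N_p(0,\Gamma_t)$. Under this law $\Sigma_n$ has mean $\Gamma_t$. Therefore
\begin{equation}\label{eq:key}
\psi'(t)=\frac{\E[Ze^{tZ}]}{\E[e^{tZ}]}=\varphi_A(\Gamma_t-\Sigma)
=\frac{2t}n\Tr(A\Sigma A\,\Gamma_t)
\le\frac{2t\,\Tr(A\Sigma A\Sigma)}{n(1-K)}\le\nu^2t .
\end{equation}
The first inequality holds because $A\Sigma A\succeq0$, and the second is the Cauchy--Schwarz inequality $\Tr(B^2)\le\|B\|_F^2$. Integrating from $\psi(0)=0$ gives \eqref{eq:mgf}.

Finally, $t_u=\max\{\nu\sqrt{u/2},\,bu/2\}$. The choice $t=u/(2t_u)$ thus satisfies $t\le1/b$ and $\nu^2t^2/2\le u/4$. Markov's inequality gives $\PP[Z\ge t_u]\le e^{-u/2+u/4}$, which is \eqref{eq:tail}. \qed

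\begin{remark}
Written in an eigenbasis, the identity in \eqref{eq:key} is the derivative of the classical formula for $\psi$. Its scalar version appears in the appendix of \cite{Bechar}, after that formula has been computed. Tilting gives the derivative directly, already centered and with the same bound for both signs of the eigenvalues.
\end{remark}

\subsection{Proof of Proposition \ref{prop:norm}}

1. We have $\|A_j\|_\infty\le1/(p-j)$ and $\|A_j\|_F^2=1/(2(p-j))$, and the matrices $A_j$ have disjoint supports. Sum over the $w$ indices with $v_j\ne0$.

2. Colour $1,\dots,p$ in increasing order, giving $i$ a colour different from those of the indices $i-j$, $j\in\mathbf S$. This needs at most $s+1$ colours, and $\Sigma$ restricted to a colour class is the identity. Split $a\in\mathbb R^p$ by colour as $a=a_0+\dots+a_s$. Convexity of $a\mapsto a^T\Sigma a$ gives
\[
a^T\Sigma a\le(s+1)\sum_{c=0}^sa_c^T\Sigma a_c=(s+1)\|a\|_2^2 .
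\]
It follows that $\Sigma^2\preceq(s+1)\Sigma$, so each row of $\Sigma$ has squared length at most $s+1$. The non-zero rows of $J_j\Sigma$ are $p-j$ rows of $\Sigma$, and likewise for $J_j^T\Sigma$. The triangle inequality gives $\|A_j\Sigma\|_F\le\sqrt{(s+1)/(p-j)}$. \qed

\subsection{Proof of Corollary \ref{cor}}

The case $x=0$ is trivial. For $x>0$, put $\alpha=\|A\Sigma\|_F\sqrt{x/n}$ and $\beta=2\|A\Sigma\|_\infty x/n$, and take $K=\beta/(\alpha+\beta)$. Then $bx=\alpha+\beta$ and $\nu^2/(2b)=\alpha$. Markov's inequality and \eqref{eq:mgf} at $t=1/b$ give $\PP[Z\ge bx+\nu^2/(2b)]\le e^{-x}$, which is \eqref{eq:LM}.

For \eqref{eq:v}, take $A=\pm A_v$ and combine Proposition~\ref{prop:norm} with $\|A\Sigma\|_F\le\|A\|_F\|\Sigma\|_\infty$ and $\|A\Sigma\|_\infty\le\|A\|_\infty\|\Sigma\|_\infty$. \qed

\subsection{Proof of Theorems \ref{thm:MS} and \ref{thm:HS}}

Write $t^*$ for the threshold of the test under consideration.

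\medskip
\emph{One-sided tests.} By \eqref{eq:v} with $\Sigma=I_p$, the type I error is at most $e^{-u/4}$ for the sum test and at most $M\cdot M^{-u}$ for the scan test.

Now let $\Sigma\in\mathcal F_+$. Let $v$ be the indicator of $\{1,\dots,S\}$ for the sum test ($w=S$), and of $\mathbf S$ for the scan test ($w=s$). In both cases the assumption reads $s\sigma-t^*\ge(2s+1)r(wu/4)$, and the statistic is at least $\varphi_{A_v}(\Sigma_n)$. Acceptance therefore implies
\[
\varphi_{A_v}(\Sigma-\Sigma_n)\ge s\sigma-t^*\ge\|\Sigma\|_\infty\,\rho(wu/4).
\]
By \eqref{eq:v}, this has probability at most $e^{-u/4}$.

\medskip
\emph{Two-sided tests.} Let $L=\log S$ for the sum test and $L=\log(sM)$ for the scan test, so that $S\le e^L$. Put $x=(u-1)L$ and $z=\sqrt{x/N}$. We must bound the risk by $3e^{-x}$. Rejection forces $|\hat\sigma_j|\ge r(uL)$ for some $j\le S$. By \eqref{eq:v}, the type I error is at most $2Se^{-uL}\le2e^{-x}$.

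Now let $\Sigma\in\mathcal F$, and take $v_j=\mathrm{sign}(\sigma_j)$, so that $w=s$. For both tests the assumptions give $t^*\ge2sz$ and $\sigma\ge t^*+2z$, and the statistic is at least $\varphi_{A_v}(\Sigma_n)$. Acceptance therefore implies
\[
Z:=\varphi_{A_v}(\Sigma-\Sigma_n)\ge s\sigma-t^*\ge(s-1)t^*+2sz\ge2s^2z .
\]
It remains to show that $\PP_\Sigma[Z\ge2s^2z]\le e^{-x}$.

If $s\ge2$, this follows from \eqref{eq:v}. Indeed $2(s+1)z\le\sigma<1$ and $\sqrt{2s}\le s$, so
\[
\|\Sigma\|_\infty\,\rho(sx)\le(s+1)\big(\sqrt{2s}\,z+2sz^2\big)\le s(s+2)z\le2s^2z .
\]

If $s=1$, we return to the identity in \eqref{eq:key}. Let $\mathbf S=\{l\}$ and $A=-A_v=-(\Sigma-I_p)/(2|\sigma_l|(p-l))$. Since $|\sigma_l|\ge2z$, for $0\le t\le Nz$ we have
\[
\Sigma^{-1}-\frac{2t}nA=\Sigma^{-1}+\theta(\Sigma-I_p),\qquad\theta=\frac{t}{n|\sigma_l|(p-l)}\in[0,\tfrac12].
\]
Each eigenvalue $y$ of $\Sigma$ lies in $(0,2]$ by Proposition~\ref{prop:norm}. The number $1/y+\theta(y-1)$ is at least $1-\theta$ if $y\le1$, and at least $1/y$ if $y\ge1$, so it is always at least $1/2$. Hence $0\prec\Gamma_t\preceq2I_p$, and the identity in \eqref{eq:key}, which needs only $\Gamma_t\succ0$, applies. The matrix $A^2$ is supported on the diagonals $0$ and $\pm2l$, where $\Sigma$ agrees with $I_p$. Thus
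\[
\psi'(t)\le\frac{4t}n\Tr(A^2\Sigma)=\frac{4t}n\|A\|_F^2\le\frac{2t}N .
\]
So $\psi(Nz)\le Nz^2=x$, and Markov's inequality gives $\PP_\Sigma[Z\ge2z]\le e^{-2x+x}$. \qed

\subsection{Proof of Theorem \ref{thm:LS}}

Put $x=\frac u4\log(s(S-s))$ and $y=4(2s+1)x/N$. Then $\tau_n\ge\max\{\sqrt y,2y\}$ and $(s+1)x/N\le y/6$. By Proposition~\ref{prop:norm}, the deviation in \eqref{eq:LM} for $A=\pm A_j$ is at most
\[
2\sqrt{y/6}+y/3\le\big(\sqrt{2/3}+1/6\big)\tau_n\le\tau_n .
\]
Since $\sigma\ge2\tau_n$, an error at lag $j$ implies $|\hat\sigma_j-\sigma_j|\ge\tau_n$. Hence $R^{LS}\le2Se^{-x}$. For $u\ge4$ we have $se^{-x}\le(S-s)^{-u/4}$ and $(S-s)e^{-x}\le s^{-u/4}$, which gives \eqref{eq:LS}. \qed

\subsection{A counterexample to \eqref{eq:LS} for $u$ close to $1$}\label{sec:counter}

Take $u=1.001$, $s=1$, $p=4S$, $\mathbf S=\{S\}$ and $\sigma_S=\sigma=\sqrt{0.38}$. After a permutation of the coordinates, $\Sigma$ consists of $S$ tridiagonal $4\times4$ blocks with least eigenvalue $1-2\sigma\cos(\pi/5)>0$. So $\Sigma\in\mathcal F$. Fix $S\ge3$. For large $n$ we have $\tau_n=\sqrt{3u\log(S-1)/N}$ and $\sigma\ge2\tau_n$.

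Let $S/2<j<S$, so that $\sigma_j=0$. For the coordinates $X^1,\dots,X^p$ of one observation, the Gaussian fourth-moment formula gives
\[
\mathrm{Cov}(X^iX^{i+j},X^kX^{k+j})=\sigma_{|i-k|}^2+\sigma_{|i-k-j|}\,\sigma_{|i-k+j|}.
\]
The last product vanishes because $2j\notin\{S,2S\}$. Sum over $i,k\le p-j$ and apply the central limit theorem. As $n\to\infty$, the variable $\sqrt N\hat\sigma_j$ converges in law to $\mathcal N(0,V(j/S))$, where
\[
V(a)=\frac{3\,[\,4-a+2\sigma^2(3-a)\,]}{(4-a)^2},\qquad V(1)=1+\frac{4\sigma^2}3>1.506 .
\]
Choose $\varepsilon\in(0,1/2)$, independent of $S$, such that $V\ge1.505$ on $[1-\varepsilon,1]$. With $g$ a standard Gaussian variable,
\[
\liminf_{n\to\infty}R^{LS}\ge(\varepsilon S-1)\,\PP\left[g^2>\frac{3.003\log S}{1.505}\right]=S^{1-3.003/3.01+o(1)} .
\]
This tends to infinity with $S$, whereas the right-hand side of \eqref{eq:LS} is at most $4$. \qed

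\end{document}
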